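# HOW MUCH CAN INTERMEDIATE REWARDS HELP? A FACTOR-NINE LIMIT ON THRESHOLD-AVERAGED RISK ESTIMATION IN FINITE-HORIZON MARKOV REWARD PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A violation probability can be estimated by counting the episodes that miss a return threshold, or by fitting a distributional critic to every observed reward. We ask how much the second route can gain. We consider complete episodes from a fixed initial state, a finite horizon, unrestricted time-dependent dynamics, bounded rewards, and a deterministic Markov policy that ignores accumulated reward. (1) In every such environment, the optimal asymptotic variance, integrated over thresholds, is at least one ninth of the integrated variance of the terminal indicator. The best possible factor lies between 2 and 9. (2) For two sufficiently separated risk levels, the gain at one of them is bounded in terms of the levels alone. Neither bound involves the horizon, the number of states, or the moments of the return. Two constructions mark the limits of these results. At a single risk level, the gain can grow linearly with the horizon. If the policy reacts to accumulated reward, the gain can be infinite at all levels at once.

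## 1 INTRODUCTION

Treatment planning and inventory management often require that poor outcomes be rare. Quantile-constrained reinforcement learning (RL) expresses this as $p(q)=\Pr(G\le q)\le\alpha$, where $G$ is the return. Distributional credit assignment (DCA; Anonymous, 2027) learns such probabilities through distributional Bellman updates. Its motivation is that numerical rewards say more than a final success or failure label. Its error analysis, however, takes the accuracy of the critic as given, and leaves open how large this benefit can be.

With $L$ episodes, counting failures has variance $p(q)\{1-p(q)\}/L$. Let $V(q)/L$ be the asymptotic variance bound for estimators that see everything. We study the *gain*

$$\frac{p(q)\{1-p(q)\}}{V(q)}.$$

Two obstacles make it hard to bound.

1. Bellman updates join the past of one episode to the future of another whenever the two share a state. They can therefore evaluate exponentially many trajectories that were never observed.
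2. The usual way to bound $V(q)$ from below is to correlate the violation indicator with $G$. This divides by $\operatorname{Var}(G)$, so a rare catastrophe can make the bound arbitrarily weak. Such outcomes are a main reason for imposing risk constraints.

We work with a finite horizon, unrestricted time-dependent dynamics, and episodes from a fixed initial state. The first three results below concern deterministic Markov policies that ignore accumulated reward. Randomized policies add an explicit term.

- After both variances are integrated over $q$, the gain is at most 9 in every environment (Theorem 1). It can be as large as $2-1/H$ at horizon $H$ (Proposition 3).
- If risk levels $\alpha<\alpha'$ satisfy $\sqrt\alpha+\sqrt{1-\alpha'}<1$, the gain at one of them is bounded by a function of $\alpha$ and $\alpha'$ (Theorem 2).
- At any one prescribed level, the gain can be of order $H$ (Theorem 3).
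- A single decision that depends on accumulated reward can make the gain infinite at every level (Proposition 4).

The lower bounds hold for each environment separately. They concern estimation of the violation probability itself. We make no claim about the variance of its policy gradient.

## 2 RELATED WORK

The question touches three literatures.

**Bootstrapping versus Monte Carlo.** Cheikhi and Russo (2023) characterize the advantage of temporal-difference estimation for *expected* returns through the pooling of trajectories. Kallus and Uehara (2020) derive efficiency bounds that use Markov structure, and our Proposition 1 is a calculation of the same standard type. In our setting the gain for the mean is exactly one, because the return is additive. A threshold indicator is not additive, so this argument does not apply to it.

**Distributional and chance-constrained RL.** Zhang et al. (2025) obtain limit laws for model-based estimates of return distributions, and Rowland et al. (2024) obtain nearly minimax rates with a generative model. Kaya and Hashemi (2026) prove minimax lower bounds for distributional evaluation, as do Lu and Yi (2026) for chance-constrained control. These lower bounds exhibit particular hard environments. They leave room for arbitrarily large gains over Monte Carlo in other environments. Theorem 1 excludes this for threshold-averaged error in our setting.

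**Threshold functions.** A threshold function of independent signs, with mean bounded away from zero and one, has a constant amount of first-order Fourier weight (Gotsman and Linial, 1994; see O'Donnell, 2014). This is the closest earlier result. Theorem 3 shows that it fails for Markov chains, and Theorems 1 and 2 give versions that survive.

Our counterexample adapts the idea of attaching random signs to the extrema of a path, from Warren's (1999) noise of splitting. The proofs also borrow Burkholder's (1981) use of separately convex functions and the forward–backward martingale decomposition of Lyons and Zheng (1988).

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

Consider a Markov decision process with horizon $H$, standard Borel state and action spaces, bounded rewards, and discount $\gamma\in(0,1]$. The initial state $S_0$ is fixed. Without loss of generality, so is the terminal state $S_H$. At each time, $(R_t,S_{t+1})$ is drawn from an unknown kernel given $(S_t,A_t)$. No relation between kernels at different times is assumed. This corresponds to including time in the state, as the DCA experiments do.

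Write $O_t=(S_t,A_t,R_t,S_{t+1})$ and $\mathcal F_t=\sigma(O_0,\dots,O_{t-1})$, and set

$$P_t=\sum_{j<t}\gamma^jR_j,\qquad G=P_H,\qquad Y_q=\mathbf 1\{G\le q\},\qquad p(q)=\mathbb EY_q .$$

We call the remaining return requirement $B_t=(q-P_t)/\gamma^t$ the *budget*. A policy is *Markov* if it has the form $\pi_t(\cdot\mid S_t)$. The estimator knows the policy and observes $L$ independent episodes.

### 3.2 BUDGET-AVERAGED CREDIT

The transition-based risk advantage of DCA is

$$U_t=\mathbb E[Y_q\mid\mathcal F_{t+1}]-\mathbb E[Y_q\mid\mathcal F_t].$$

It is a function of $(B_t,O_t)$, and $\sum_t\mathbb EU_t^2=p(q)\{1-p(q)\}$. Under a Markov policy, averaging out the budget gives $\mathbb E[U_t\mid O_t]=\mathbb E[Y_q\mid O_t]-\mathbb E[Y_q\mid S_t]$. For any bounded, possibly complex, function $Y$ of the episode, define

$$W(Y)=\sum_{t=0}^{H-1}\mathbb E\big|\mathbb E[Y\mid O_t]-\mathbb E[Y\mid S_t]\big|^2. \tag{1}$$

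By orthogonality, $W(Y_q)=V(q)+V_A(q)$, where

$$V(q)=\sum_t\mathbb E\big(\mathbb E[Y_q\mid O_t]-\mathbb E[Y_q\mid S_t,A_t]\big)^2,$$

$$V_A(q)=\sum_t\mathbb E\big(\mathbb E[Y_q\mid S_t,A_t]-\mathbb E[Y_q\mid S_t]\big)^2 .$$

The term $V_A$ comes from the policy's own randomization. It vanishes for deterministic policies. By Jensen's inequality, it is at most the expected sum of the squared risk advantages of DCA.

**Proposition 1 (Efficiency bound).** *Under a Markov policy, every regular estimator sequence $\widehat p_L(q)$ satisfies*

$$\liminf_{L\to\infty}L\,\mathbb E\{\widehat p_L(q)-p(q)\}^2\ge V(q).$$

*For arbitrary estimators, $V(q)$ is a lower bound on the local asymptotic minimax risk. If states, actions and reward values are finite, exact distributional Bellman updates on the empirical kernels have asymptotic variance $V(q)$.*

Suppose that the budget is placed in the state and the kernels may depend on it freely. Then $U_t$ is a function of the observed transition, so $W(Y_q)=p(q)\{1-p(q)\}$. For a deterministic policy, counting failures is then already efficient. Any gain must therefore come from sharing data across budgets.

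## 4 THEORETICAL ANALYSIS

We first average over thresholds and then turn to fixed risk levels. Appendix B contains the proofs.

### 4.1 A LOWER BOUND AVERAGED OVER THRESHOLDS

**Theorem 1 (Factor nine).** *For every environment of Section 3.1 and every Markov policy,*

$$\int_{\mathbb R}\{V(q)+V_A(q)\}\,dq\ \ge\ \frac19\int_{\mathbb R}p(q)\{1-p(q)\}\,dq. \tag{2}$$

For a deterministic policy, Proposition 1 and Fatou's lemma turn (2) into a statement about critics. Any estimate of the return CDF that is regular at each threshold has, asymptotically, at least one ninth of the integrated squared error of the empirical CDF. This error is the squared Cramér distance. The theorem applies equally to a separate cumulative cost.

The proof rests on an inequality for a single Fourier mode.

**Proposition 2 (Sharp bound at one frequency).** *Under a Markov policy, let $\xi\in\mathbb R$ and $z=|\mathbb Ee^{i\xi G}|$. Then*

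$$W(e^{i\xi G})\ \ge\ \tfrac13z^2(1-z)(3-z)\ \ge\ \tfrac13z^2(1-z^2). \tag{3}$$

*The constant $1/3$ in the last expression cannot be increased.*

The idea is to follow two quantities along the episode: how concentrated the past reward is given the state, and how concentrated the future reward is. A suitable function of the pair increases at each step by at most that step's contribution to $W$. The increments telescope, which removes the horizon.

### 4.2 A LOWER BOUND AT TWO RISK LEVELS

The integrals in (2) may be dominated by remote thresholds. The next result uses only two.

**Theorem 2 (Two separated levels).** *Under a Markov policy, let $\alpha=p(q)$ and $\alpha'=p(q')$ lie in $(0,1)$, and suppose that*

$$\kappa:=1-\sqrt\alpha-\sqrt{1-\alpha'}>0 .$$

*Then, for a universal constant $c>0$,*

$$W(Y_q)+W(Y_{q'})\ \ge\ c\,\kappa^8\alpha^4(1-\alpha')^4. \tag{4}$$

The condition holds for the pairs $(0.01,0.2)$ and $(0.2,0.7)$. It also holds whenever $\alpha'\ge2\sqrt\alpha$. Thus no sequence of environments with deterministic Markov policies has diverging gain at both the 1% and the 20% quantile. We have not optimized the constant or the exponents.

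## 5 EXAMPLES

All examples use $\gamma=1$. The first two have a single action.

**Proposition 3 (A factor of two).** *If the rewards are independent uniform signs, then*

$$\int V(q)\,dq=\frac{H}{2H-1}\int p(q)\{1-p(q)\}\,dq .$$

Hence 9 cannot be replaced by any number below 2. The next example shows that Theorem 2 needs both levels.

**Theorem 3 (One exceptional level).** *For every $\alpha\in(0,1)$ and every $H$ divisible by four, there is a single-action environment with finitely many states and reward values such that $p(0)=\alpha$ and $V(0)\le C\alpha(1-\alpha)/H$. Here $C$ is universal.*

In this construction the largest reward decides the outcome, but the current state says little about whether the current reward is the largest. The reward magnitudes range over many scales.

Finally, the Markov restriction on the policy cannot be dropped when data are shared across budgets.

**Proposition 4 (Budget feedback).** *Let $H=3$, with one state at each time. Let $R_0,R_1$ be independent and uniform on $[0,1]$, and let the last reward be known to equal the action $A_2\in\{0,1\}$. Use the policy $A_2=\mathbf 1\{P_2<1\}$. For each $q$, there is an estimator that is unbiased for all laws of $R_0,R_1$ and has variance $p(q)\{1-p(q)\}/L^2$ in this environment.*

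This policy is a threshold rule in the budget, so it is of the kind that DCA allows.

## 6 CONCLUSION

For deterministic Markov policies in unrestricted finite-horizon models, intermediate rewards reduce the threshold-averaged asymptotic error of risk estimation by at most a factor of nine. Much larger gains are possible at a single level or under budget feedback. Our bounds do not cover parametric critics, data shared across time steps, or episodes restarted from intermediate states.

Three questions remain open. What is the best constant between 2 and 9? Does a bound like (4) hold for every pair of distinct levels? Can the gain at one level grow faster than linearly in $H$?

## A DERIVATION OF THE EFFICIENCY BOUND

Take bounded functions $\phi_t(O_t)$ with $\mathbb E[\phi_t\mid S_t,A_t]=0$, and multiply the kernel at time $t$ by $1+\varepsilon\phi_t$. The episode score at $\varepsilon=0$ is $\sum_t\phi_t$. These scores form a linear space.

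Put $\psi_t=\mathbb E[Y_q\mid O_t]-\mathbb E[Y_q\mid S_t,A_t]$. Both $(\phi_t)$ and $(\psi_t)$ are martingale differences, so

$$\frac{d}{d\varepsilon}p_\varepsilon(q)\Big|_{\varepsilon=0}=\sum_t\mathbb E[Y_q\phi_t]=\sum_t\mathbb E[\psi_t\phi_t]=\mathbb E\Big[\sum_t\psi_t\sum_t\phi_t\Big].$$

The sum $\sum_t\psi_t$ is itself a score. It is therefore the efficient influence function, and its variance is $V(q)$.

For a linear space of scores, this variance bounds from below the variance of the limit law of any regular estimator. It also bounds the local asymptotic minimax squared error of any estimator (van der Vaart, 1998, Theorems 25.20 and 25.21). Fatou's lemma then gives the inequality in Proposition 1.

In the finite case, the perturbations span the multinomial model on the support of the true kernels. The empirical kernels are its maximum likelihood estimates, and the delta method gives attainment. □

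## B PROOFS

Write $r_t=\gamma^tR_t$ and $N_t=G-P_t$. Under a Markov policy, $P_t$ and $N_t$ are independent given $S_t$. Likewise, $P_t$ and $N_{t+1}$ are independent given $O_t$, and their conditional laws depend only on $S_t$ and $S_{t+1}$, respectively. The letter $C$ denotes universal constants.

### B.1 PROOF OF PROPOSITION 2

We express $W$ through two scalar processes, bound each term by an increment of a potential, and then show sharpness.

**Step 1: Past and future concentration.** Set

$$a_t=\big|\mathbb E[e^{i\xi P_t}\mid S_t]\big|,\qquad b_t=\big|\mathbb E[e^{i\xi N_t}\mid S_t]\big|.$$

Then $(a_0,b_0)=(1,z)$ and $(a_H,b_H)=(z,1)$. Conditioning first on $O_t$ and using the triangle inequality gives

$$a_{t+1}\le\mathbb E[a_t\mid S_{t+1}],\qquad b_t\le\mathbb E[b_{t+1}\mid S_t]. \tag{5}$$

By conditional independence, $|\mathbb E[e^{i\xi G}\mid O_t]|=a_tb_{t+1}$ and $|\mathbb E[e^{i\xi G}\mid S_t]|=a_tb_t$. Pythagoras' identity applied to (1) yields

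$$W(e^{i\xi G})=\sum_t\mathbb E\big[a_t^2b_{t+1}^2-a_t^2b_t^2\big]. \tag{6}$$

**Step 2: A potential.** For $a,b\ge0$, define

$$\Psi(a,b)=\begin{cases}a^2b^2-\frac23a^3b+\frac16a^4,&a\le b,\\[2pt] \frac23ab^3-\frac16b^4,&a\ge b.\end{cases}$$

Adding the two cases shows that

$$\Psi(a,b)+\Psi(b,a)=a^2b^2. \tag{7}$$

As a function of $a$, $\Psi$ is continuously differentiable, has derivative zero at $a=0$, and has second derivative $2(b-a)_+^2$. It is therefore convex and nondecreasing in its first argument.

Apply Jensen's inequality and (5), conditioning on $S_{t+1}$ in the first term below and on $S_t$ in the second:

$$\mathbb E[a_t^2b_{t+1}^2]=\mathbb E\Psi(a_t,b_{t+1})+\mathbb E\Psi(b_{t+1},a_t)\ \ge\ \mathbb E\Psi(a_{t+1},b_{t+1})+\mathbb E\Psi(b_t,a_t).$$

By (7), the $t$-th term of (6) is thus at least $\mathbb E\Psi(a_{t+1},b_{t+1})-\mathbb E\Psi(a_t,b_t)$. Summing gives

$$W(e^{i\xi G})\ge\Psi(z,1)-\Psi(1,z)=z^2-\tfrac43z^3+\tfrac13z^4=\tfrac13z^2(1-z)(3-z).$$

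Since $3-z\ge1+z$, this proves (3).

**Step 3: Sharpness.** Fix $z\in(0,1)$. Let $w_*(z)$ be the infimum of $W(e^{iG})$ over single-action environments, of any horizon, with $\mathbb Ee^{iG}=z$. One fair reward $\pm\arccos z$ shows that this class is nonempty.

Take a member with $W(e^{iG})=w$, and form a new environment from $n$ independent consecutive blocks. Each block begins at a fixed state. With probability $\lambda_n=(1-z^{1/n})/(1-z)$ it runs a copy of the given environment. Otherwise it follows a separate zero-reward path of the same length.

Each block has characteristic function $z^{1/n}$ at frequency one, so the new environment is in the same class. Formula (1) gives it the value

$$n\,z^{2(n-1)/n}\big\{\lambda_n(1-\lambda_n)(1-z)^2+\lambda_nw\big\}.$$

As $n\to\infty$, this tends to $\rho\{(1-z)^2+w\}$, where $\rho=z^2\log(1/z)/(1-z)<1$. Hence $w_*(z)\le\rho(1-z)^2/(1-\rho)$. As $z\uparrow1$, we have $1-\rho\sim\frac32(1-z)$. Therefore $w_*(z)\le\{\frac13+o(1)\}z^2(1-z^2)$. □

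### B.2 PROOF OF THEOREM 1

We pass to Fourier variables and compare each frequency with its double.

**Step 1: Fourier representation.** For compactly supported laws with CDFs $F_1,F_2$ and characteristic functions $\varphi_1,\varphi_2$, Plancherel's identity reads

$$\int(F_1-F_2)^2\,dq=\frac1{2\pi}\int|\varphi_1-\varphi_2|^2\,\frac{d\xi}{\xi^2}.$$

Apply it to the conditional laws of $G$ given $O_t$ and given $S_t$. Apply it also to the point mass at $G$ and the law of $G$. Taking expectations, with $s(\xi)=1-|\mathbb Ee^{i\xi G}|^2$, gives

$$\int W(Y_q)\,dq=\frac1{2\pi}\int W(e^{i\xi G})\frac{d\xi}{\xi^2},\qquad \int p(1-p)\,dq=\frac1{2\pi}\int s(\xi)\frac{d\xi}{\xi^2}<\infty. \tag{8}$$

**Step 2: Doubling.** We claim that

$$s(2\xi)-s(\xi)\le3s(\xi)\{1-s(\xi)\}. \tag{9}$$

Write $s=s(\xi)$. If $s\ge1/2$, the left side is at most $1-s\le3s(1-s)$.

If $s<1/2$, choose $\theta$ with $\mathbb E\cos(\xi G-\theta)=\sqrt{1-s}$. Then

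$$|\mathbb Ee^{2i\xi G}|\ge2\,\mathbb E\cos^2(\xi G-\theta)-1\ge1-2s>0 .$$

So $s(2\xi)\le4s(1-s)$, and the left side of (9) is at most $3s-4s^2$. This proves the claim.

**Step 3: Integration.** By (3) and (9), $W(e^{i\xi G})\ge\{s(2\xi)-s(\xi)\}/9$. A change of variables gives

$$\int s(2\xi)\frac{d\xi}{\xi^2}=2\int s(\xi)\frac{d\xi}{\xi^2}.$$

Substituting into (8) proves (2). □

### B.3 PROOF OF THEOREM 2

The condition $\kappa>0$ implies $\alpha<\alpha'$, and so $q<q'$. By rescaling the rewards and shifting the first one, assume $q=0$ and $q'=1$. Let $\omega=W(Y_0)+W(Y_1)\le1$.

We show that if $\omega$ is small, then $G$ usually equals a light-tailed variable that is nearly additive. Correlating $Y_0$ with that variable gives the bound.

**Step 1: Conditional risks stay nearly constant.** Fix $Y\in\{Y_0,Y_1\}$. Put $y_t=\mathbb E[Y\mid O_t]$, $v_t=\mathbb E[Y\mid S_t]$ and $\mathcal G_t=\sigma(O_t,\dots,O_{H-1})$. Since $v_0=v_H=\mathbb EY$,

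$$Z:=\sum_t(y_t-v_t)=\sum_t(y_t-v_{t+1}),\qquad \mathbb EZ^2=W(Y).$$

By the Markov property, the first sum consists of forward martingale differences and the second of backward ones. Consequently,

$$y_t-\mathbb EY=\mathbb E[Z\mid\mathcal F_{t+1}]+\mathbb E[Z\mid\mathcal G_t]-Z,$$

$$v_t-\mathbb EY=\mathbb E[Z\mid\mathcal F_t]+\mathbb E[Z\mid\mathcal G_t]-Z.$$

By Doob's inequality, the maximum over $t$ of all these absolute deviations has $L^2$ norm at most $5\sqrt{W(Y)}$.

Call $O_t$ *good* if both deviations are at most $\kappa^2/10$ for both choices of $Y$. Let $\tau$ be the first $t$ at which $O_t$ is not good, with $\tau=H$ if there is none. Chebyshev's inequality gives

$$\beta:=\Pr(\tau<H)\le2500\,\omega/\kappa^4. \tag{10}$$

**Step 2: Good transitions have bounded recentered rewards.** Put $u=\sqrt\alpha+\kappa/3$ and $u'=u+\kappa/3$. Then

$$u^2>\alpha+\kappa^2/10,\qquad (1-u')^2>1-\alpha'+\kappa^2/10 .$$

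Let $\ell_t\le\ell_t'$ be the lower $u$- and $u'$-quantiles of $P_t$ given $S_t$. Let $m_t\le m_t'$ be those of $N_t$ given $S_t$.

Suppose $O_t$ is good. If $\ell_t+r_t+m_{t+1}\le0$, conditional independence would give $\Pr(G\le0\mid O_t)\ge u^2$. If $\ell_t'+r_t+m_{t+1}'>1$, it would give $\Pr(G>1\mid O_t)\ge(1-u')^2$. Both contradict goodness. The same argument applies given $S_t$. Hence

$$0<\ell_t+r_t+m_{t+1}\le\ell_t'+r_t+m_{t+1}'\le1,\qquad 0<\ell_t+m_t\le1 .$$

Define $K_t=P_t+m_t$, so that $K_H=G$. The inequality given $S_t$ always holds at $t=0$, so $K_0\in(0,1]$. On a good transition, the inequalities above imply

$$|K_{t+1}-K_t|\le1,\qquad \Pr\big(0\le G-K_{t+1}\le1\mid\mathcal F_{t+1}\big)\ge u'-u=\kappa/3. \tag{11}$$

**Step 3: The stopped process has light tails.** The process $\bar K_t=K_{t\wedge\tau}$ is adapted, and its increments are at most one in absolute value. Fix $t$. For $j\ge1$, let $\sigma_j$ be the first $s>t$ with $|\bar K_s-\bar K_t|\ge3j$.

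If $\sigma_j$ is finite, the preceding transition was good. By (11), with conditional probability at least $\kappa/3$, we then have $|G-\bar K_t|\in[3j-1,3j+2)$. These intervals are disjoint, so

$$\sum_{j\ge1}\Pr(\sigma_j<\infty\mid\mathcal F_t)\le3/\kappa .$$

The summands decrease in $j$. For $J=\lceil6/\kappa\rceil$, the conditional probability of ever moving a further distance $3J$ is therefore at most $1/2$. Restarting after each such move gives $\Pr\{|K_\tau-K_0|\ge k(3J+1)\}\le2^{-k}$. Thus

$$\|K_\tau\|_4\le C/\kappa. \tag{12}$$

**Step 4: The stopped process is nearly additive.** Let $I_t=\mathbf 1\{\tau\ge t\}$, which is $\mathcal F_t$-measurable. Starting from $k_H=0$, define backwards

$$h_t=\mathbf 1\{O_t\text{ good}\}\,(r_t+m_{t+1}-m_t+k_{t+1}),\qquad k_t=\mathbb E[h_t\mid S_t],\qquad d_t=h_t-k_t .$$

Each $d_t$ is a function of $O_t$ with $\mathbb E[d_t\mid\mathcal F_t]=0$. Telescoping gives $K_\tau-\mathbb EK_\tau=\sum_tI_td_t$.

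Set $w_t=\mathbb E[I_t\mid S_t]=\mathbb E[I_t\mid\mathcal G_t]$ and $T=\sum_tw_td_t$. Given $S_t$, the variables $I_t$ and $d_t$ are independent. Orthogonality of martingale differences therefore gives $\|T\|_2\le\|K_\tau\|_2$ and

$$\|K_\tau-\mathbb EK_\tau-T\|_2^2=\mathbb E\sum_t(1-w_t)I_td_t^2\le\Big\|\max_t(1-w_t)\Big\|_2\,\Big\|\sum_tI_td_t^2\Big\|_2 .$$

Since $1-w_t\le\Pr(\tau<H\mid\mathcal G_t)$, Doob's inequality bounds the first factor by $2\sqrt\beta$. Burkholder's square-function inequality bounds the second by $C\|K_\tau\|_4^2$. By (12),

$$\|K_\tau-\mathbb EK_\tau-T\|_2\le C\beta^{1/4}/\kappa. \tag{13}$$

**Step 5: Compare covariances.** Take $Y=Y_0$ in Step 1. Then $\mathbb E[Y_0T]=\mathbb E[ZT]$, which has absolute value at most $\sqrt\omega\,\|T\|_2$. With (12) and (13), this gives

$$\mathbb E[(\alpha-Y_0)K_\tau]\le C(\sqrt\omega+\beta^{1/4})/\kappa .$$

On $\{\tau=H\}$, the integrand equals $(\alpha-Y_0)G$. This is nonnegative, and it is at least $\alpha$ when $G>1$. Therefore

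$$\mathbb E[(\alpha-Y_0)K_\tau]\ge\alpha(1-\alpha'-\beta)-C\sqrt\beta/\kappa .$$

Combining the two bounds with (10) yields $\alpha(1-\alpha')\le C\omega^{1/4}/\kappa^2$. This is (4). □

### B.4 PROOFS FOR THE EXAMPLES

**Proof of Proposition 3.** Formula (6) gives $W(e^{i\xi G})=H(\cos^{2H-2}\xi-\cos^{2H}\xi)$. Let $\Sigma_{2n}$ be a sum of $2n$ independent uniform signs. Then

$$c_n:=\int(1-\cos^{2n}\xi)\frac{d\xi}{\xi^2}=\pi\,\mathbb E|\Sigma_{2n}|=2\pi n\binom{2n}{n}4^{-n}.$$

By (8), the ratio of the two integrals is $H(1-c_{H-1}/c_H)=H/(2H-1)$. □

**Proof of Theorem 3.** Let $n=H/2$, and let $X_0,\dots,X_n$ be a simple random walk conditioned on $X_0=X_n=0$. This is a time-dependent Markov chain.

The environment has $n$ rounds of two steps each. In round $t$, the first step keeps the state $X_t$ and pays $\varepsilon_t2^{nX_t+t}$. The signs $\varepsilon_t$ are independent of each other and of the walk, and equal $-1$ with probability $\alpha$. The second step pays zero and moves to $X_{t+1}$. A common rescaling puts all rewards in $[-1,1]$.

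The magnitudes are distinct powers of two, so the largest exceeds the sum of the others. If it occurs in round $t^*$, then $Y_0=\mathbf 1\{\varepsilon_{t^*}=-1\}$. The index $t^*$ depends only on the walk. Hence $p(0)=\alpha$, and the walk steps contribute nothing to $V(0)$. The sign steps give

$$V(0)=\alpha(1-\alpha)\sum_{t<n}\mathbb E\big[\Pr(t^*=t\mid X_t)^2\big]. \tag{14}$$

The event $t^*=t$ requires $X_t$ to be a maximum of the walk. Given $X_t=x\ge0$, the reflection principle gives

$$\Pr\Big(\max_{s\le t}X_s\le x\,\Big|\,X_t=x\Big)=\frac{2(x+1)}{t+x+2}.$$

The future is conditionally independent of the past and obeys the same formula with $n-t$ in place of $t$. So

$$\Pr(t^*=t\mid X_t)\le\frac{4(|X_t|+1)^2}{(t+2)(n-t+2)}.$$

A convex function of a sum has no larger expectation under sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4). Together with time reversal, this gives $\mathbb EX_t^4\le3\min(t,n-t)^2$. Each summand in (14) is therefore at most $C/n^2$, which proves the theorem. □

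**Proof of Proposition 4.** The return is $g(R_0,R_1)$, where $g(x,y)=x+y+\mathbf 1\{x+y<1\}$. With superscripts indexing episodes, use

$$\widehat p(q)=\frac1{L^2}\sum_{i,j=1}^L\mathbf 1\{g(R_0^i,R_1^j)\le q\}.$$

This is unbiased for all laws of the two independent rewards.

Under uniform laws, $g(R_0,R_1)$ is almost surely one plus the fractional part of $R_0+R_1$. Given either reward, it is uniform on $[1,2]$. Two summands that share a reward are conditionally independent given that reward, and each has conditional mean $p(q)$. All $L^2$ summands are therefore pairwise uncorrelated, and the variance is $p(q)\{1-p(q)\}/L^2$. □
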